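# Policy Learning from Misspecified Pairwise Preferences Is Exponentially Hard in the Longest Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

When pairwise preferences do not follow the Bradley–Terry–Luce (BTL) model, a routing policy can still be scored through their weighted Kullback–Leibler projection onto that model. Roy, Ren and Yu (2026) obtained regret of order $T^{-1/2}$ for this target, assuming that every pair of arms has a weight bounded from below. We determine how far that guarantee extends without the assumption. Let there be $K$ arms and $d$ contexts, let all win probabilities lie in $[\delta,1-\delta]$ with $\delta\le1/10$, and put $\lambda=(1-\delta)/\delta$. For the least favorable weights and large $T$, the minimax regret is $\lambda^{K/2-1}\sqrt{d/T}$, up to absolute constants. No adaptive algorithm improves on the trivial order of regret until $T/d$ is exponential in $K$. On a given comparison graph, the length of the longest cycle replaces $K$ in the exponent. Even with equal weights, omitting $k$ pairs makes the worst-case budget grow as $\delta^{-k}$. A two-batch strategy based on effective resistances attains these rates.

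## 1 Introduction

Prompt routers are often trained on judgments of which of two language models answered better. The BTL model converts such judgments into one score per model, but real judgments rarely fit it exactly. A common remedy is to define the scores as the best BTL fit to the true win probabilities, with a weight $\rho^{ab}$ on each pair.

Roy, Ren and Yu (2026), henceforth RRY, study active policy learning for this target. Their lower and upper bounds both have order $T^{-1/2}$, but the constants are far apart. Their hard instances give regret $\frac14\sqrt{d/T}$ for a class of Natarajan dimension $d$, while their upper bound contains a constant of order $K^2\lambda^K/\delta^2$. They also require every normalized weight to be at least $\delta$. This excludes a fit that leaves some pairs out, although their data analysis notes that some pairs of models may never be compared.

One might hope to remove both the exponential constant and the floor on the weights. We show that either can be removed, but not both. Without a floor, $\lambda^K$ can be lowered to $\lambda^{K/2-1}$ and no further.

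### 1.1 Prior Art

Policy learning from numerical rewards is treated by Athey and Wager (2021), Zhou, Athey and Wager (2023) and Kato et al. (2024). For preferences, Li and Li (2025) derive the influence function of the projected scores, which RRY use for bias correction. Frauen et al. (2026) derive A-optimal sampling rules for smooth ranking functionals. Our strategy combines these two ideas. The new question is how large the resulting variance can be.

When the BTL model is correct, the role of the comparison graph is well studied. Errors are governed by spectral gaps and effective resistances (Shah et al., 2016; Hendrickx et al., 2019; Chen, 2023; Han, Luo and Xu, 2026; Yang and Ma, 2026). In particular, Chen's bounds need only bounded odds along the edges, and imply that polynomially many comparisons suffice on every connected graph. Our lower bound shows that this fails under misspecification. Our upper bound borrows the level-set decomposition of voltages, used for example by Han, Luo and Xu.

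Under misspecification, BTL training converges to the projection (Pukdee et al., 2026), and the ratings depend on the schedule (Hamilton et al., 2024; Tang et al., 2025). Hazan, Koren and Levy (2014) exploit the nearly linear tails of the logistic loss to prove lower bounds for logistic regression over a large parameter set. We use the same flatness. Here all true odds are bounded, and the large fitted logits have to be generated by the graph. We know of no earlier result identifying the longest cycle, or the number of missing pairs, as the exponent.

### 1.2 Our Contributions

- We prove a non-asymptotic lower bound for every policy class and every adaptive algorithm. It is exponential in the length of the longest cycle (Theorem 1).
- We prove an upper bound that needs no floor on the weights (Theorem 3). In the worst case over weights, the two bounds agree up to absolute constants (Corollary 1).
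- For equal weights with $k$ missing pairs, we find the exact worst-case power of $\delta$ (Theorem 2 and Corollary 1).

### 1.3 Roadmap

Section 2 states the problem and Section 3 describes the strategy. Section 4 gives the lower and upper bounds, and Section 5 works out a numerical instance. Section 6 discusses the choice of divergence and the remaining gaps. Proofs are in the appendix.

### 1.4 Notation

Throughout, $K\ge4$ and $0<\delta\le1/10$. We write $\sigma$ for the logistic function and set
$$\lambda=\frac{1-\delta}{\delta}\ge9,\qquad \beta=\log\lambda,\qquad \nu=\delta(1-\delta)\ge\frac{0.81}{\lambda},\qquad H_\ell=\lambda^{\ell/2-1}.$$
For a vector $y$, $\operatorname{osc}y=\max_ay^a-\min_ay^a$. The letters $c,C$ denote positive absolute constants, and $c_K,C_K$ depend only on $K$. The *circumference* of a graph is the length of its longest cycle. The Bernoulli KL divergence satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$.

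## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathcal M$ be the set of matrices with $m^{ab}=1-m^{ba}\in[\delta,1-\delta]$. Weights $\rho^{ab}=\rho^{ba}\ge0$ are always assumed to have a connected support graph $G(\rho)$. The projection $\theta(m)$ is the solution, with $\theta^1=0$, of
$$\sum_{b\ne a}\rho^{ab}\{\sigma(\theta^a-\theta^b)-m^{ab}\}=0,\qquad a\in[K].\tag{1}$$
It exists and is unique (Ford, 1957), and it is smooth in $m$ by the implicit function theorem. Rescaling $\rho$ does not change it.

A directed edge $e=(a\to b)$ has *rise* $s_e=\theta^b-\theta^a$ and *residual* $r_e=\sigma(s_e)-m^{ba}$. Both change sign when $e$ is reversed. Equation (1) says exactly that $\rho_er_e$ is a circulation, that is, a flow conserved at every vertex. Conversely, take any scores $\theta$ and any circulation $f$, and define
$$m^{ba}=\sigma(s_e)-f_e/\rho_e .\tag{2}$$
If this matrix lies in $\mathcal M$, its projection is $\theta$ up to a shift.

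### 2.2 Regret of a Policy

Each context $x\in\chi$ has known weights $\rho(x)$ and an unknown matrix $m(x)\in\mathcal M$. In each of $T$ rounds, an algorithm sees an independent context $X_t\sim P_X$, selects a pair $(a,b)$, and observes $Y_t\sim\mathrm{Ber}(m^{ab}(X_t))$. It may use the whole history and may select pairs of weight zero. It then returns $\hat\pi\in\Pi$, with regret
$$R(\hat\pi)=\sup_{\pi\in\Pi}Q(\pi)-Q(\hat\pi),\qquad Q(\pi)=\mathbb E\,\theta^{\pi(X)}(m(X)).$$
For finite $\chi$, let $\mathfrak R_T(\Pi,\rho)$ be the minimax expected regret over $P_X$ and $m(\cdot)$.

The Natarajan dimension of $\Pi$ is the largest $d$ for which there are $d$ contexts, each with two distinct designated arms, such that $\Pi$ realizes all $2^d$ choices between them. The entropy integral is $\kappa(\Pi)=\int_0^1\sqrt{\log N_H(u^2,\Pi)}\,du$. Here $N_H$ is the Hamming covering number, maximized over finitely supported distributions on $\chi$. We assume the usual measurability of suprema over $\Pi$.

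## 3 Resistance-weighted Preference Learning Strategy

### 3.1 Adaptive Sampling

For an edge $e=\{a,b\}$ with $a<b$, put $m_e=m^{ab}$, $v_e=m_e(1-m_e)$ and $q_e=\sigma'(\theta^a-\theta^b)$. View $G(\rho)$ as an electrical network with conductances $\rho_eq_e$. Let $\phi_e$ be the voltage of a unit current from $a$ to $b$, grounded at arm 1, and let $\Omega_e$ be the effective resistance. Differentiating (1), and using the maximum principle and Foster's (1949) identity, gives
$$J_e:=\frac{\partial\theta}{\partial m_e}=\rho_e\phi_e,\qquad \operatorname{osc}\phi_e=\Omega_e,\qquad \sum_e\rho_eq_e\Omega_e=K-1.\tag{3}$$
Define the *sensitivity*
$$S(\rho,m)=\sum_e\rho_e\sqrt{v_e}\,\Omega_e .$$

In the first $\lfloor T/2\rfloor$ rounds, we sample pairs uniformly and fit a pilot estimate $\hat m(\cdot)$ with values in $\mathcal M$. In each of the remaining $T'$ rounds, we sample edge $e$ with probability
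$$w_e=\rho_e\sqrt{\hat v_e}\,\hat\Omega_e/\hat S,$$
where hats denote evaluation at $\hat m(X_t)$.

### 3.2 Bias-corrected Recommendation

If edge $e$ is sampled in round $t$ of the second batch, set
$$\hat\Gamma_t=\hat\theta+\frac{Y_t-\hat m_e}{w_e}\,\hat J_e .$$
This is the correction of Li and Li (2025) and RRY. We return a policy $\hat\pi\in\Pi$ maximizing $\hat Q(\pi)=\frac1{T'}\sum_t\hat\Gamma_t^{\pi(X_t)}$.

## 4 Theoretical Guarantees

Under a correct BTL model we have $v_e=q_e$, and (3) gives $S\le(K-1)/\sqrt\nu$. Under misspecification, $q_e$ can be far smaller than $v_e$. The following lemma, which is our main technical result, limits the effect.

**Lemma 1.** *For every $m\in\mathcal M$:*

*(a) If $4\le\ell\le K$ and $G(\rho)$ has no cycle longer than $\ell$, then $S\le C(K-\ell+1)^3H_\ell$. In particular, $S\le CH_K$ for all weights.*

*(b) If at most $k$ pairs have weight zero, where $k\ge1$, and the other weights are equal, then $S\le2K^{k+6}(2\lambda)^{k/2}$.*

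*(c) If the weights sum to one and every pair has weight at least $\eta$, then $S\le K\lambda/\eta$.*

Part (c) is elementary. It shows that the sensitivity is polynomial under RRY's floor, so our exponential lower bounds necessarily concern weights outside that assumption.

### 4.1 Regret Lower Bound

**Theorem 1.** *Let $4\le\ell\le K$, and let $\Pi$ have Natarajan dimension $d\ge1$.*

*(a) There are weights $\rho(x)$ of circumference $\ell$ and a distribution $P_X$ on $d$ points such that, for every $T\ge d$ and every algorithm,*
$$\sup_{m(\cdot)}\mathbb E R(\hat\pi)\ \ge\ c\log\Big(1+H_\ell\sqrt{d/T}\Big).\tag{4}$$

*(b) If $|\chi|=d$ and $\Pi=[K]^\chi$, the weights can be taken independent of $x$, with $G(\rho)$ equal to any prescribed connected graph of circumference $\ell$.*

*(c) If $\ell=K$ and $0<\eta\le\delta/(3K^4)$, the weights in (a) can be taken to sum to one and to be at least $\eta$ on every pair, provided $H_\ell$ in (4) is replaced by $\min\{H_K,\ \delta/(K^4\eta)\}$.*

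**Step 1: Two ladders on a cycle.** Put $i=\lceil\ell/2\rceil-1$ and $j=\lfloor\ell/2\rfloor-1$, and take the cycle
$$a_0\to a_1\to\dots\to a_i\to b_0\to b_1\to\dots\to b_j\to a_0 .$$
Define $\gamma$ by $\sigma(-\gamma)=\delta(1+1/\ell)$, and assign the scores
$$\theta_\Delta(a_n)=\Delta/2-n\gamma,\qquad \theta_\Delta(b_n)=-\Delta/2-n\gamma .\tag{5}$$
We call the edges within each of the two paths *rungs*. Only the other two edges carry information about $\Delta$. Each rises by about $\log H_\ell$, so its fitted probability hardly depends on $\Delta$. Its true probability, given by (2), is kept away from 0 and 1 by a circulation around the cycle. The comparisons on these edges therefore remain noisy while carrying an exponentially small signal.

**Step 2: Reduction to testing.** We use the following form of Assouad's argument.

**Lemma 2.** *Suppose the contexts form $d$ blocks of probability $1/d$, and each block has two versions that can be chosen independently of the other blocks. Suppose every comparison has KL divergence at most $d/(2T)$ between the two versions. Suppose also that the regret is the average of nonnegative block losses, and that the two versions of each block loss sum to at least $D$ for every policy. Then every algorithm has expected regret at least $D/4$ for some choice of versions.*

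Appendix A.3 proves Lemma 2 and completes the proof of Theorem 1. A related construction needs neither unequal weights nor a sparse graph.

**Theorem 2.** *Let $1\le k\le K-3$, $\delta\le1/(4K^2)$ and $d\ge1$. Give weight zero to $k$ pairs that share an arm, and equal weights to all other pairs. There is a class $\Pi_d$ of $2^d$ policies on $2d$ contexts such that*
$$\mathfrak R_T(\Pi_d,\rho)\ge c_K\,\delta^{-k/2}\sqrt{d/T}\qquad\text{for all }T\ge d\delta^{-k}.$$

### 4.2 Regret Upper Bound

Let $\varepsilon(x)=\max_e|\hat m_e(x)-m_e(x)|$ and $\varepsilon^2=\mathbb E\,\varepsilon(X)^2$, where $X$ is a fresh context. RRY's consistency assumption, applied to our pilot, gives $\varepsilon^2=o(T^{-1/2})$.

**Theorem 3.** *Suppose $S(\rho(x),m)\le B$ for all $x$ and all $m\in\mathcal M$. The strategy of Section 3 satisfies*
$$\mathbb ER(\hat\pi)\le C\{1+\kappa(\Pi)\}\,B\sqrt{\frac{1+\lambda\varepsilon}{T}}+K\lambda B^2\varepsilon^2 .\tag{6}$$
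*If $\chi$ is finite, then for arbitrary weights (6) also holds with $B=CH_K$ and with $\sqrt{|\chi|}$ in place of $1+\kappa(\Pi)$. For finite $\chi$, clipped empirical frequencies give $\varepsilon^2\le K^4|\chi|/T$.*

Combining the bounds gives the minimax rates, with no assumption on a pilot.

**Corollary 1.** *In (a)–(c), let $|\chi|=d$ and $\Pi=[K]^\chi$.*

*(a) For $T\ge K^{10}\lambda^Kd$,*
$$c\,\lambda^{K/2-1}\sqrt{d/T}\ \le\ \sup_\rho\mathfrak R_T(\Pi,\rho)\ \le\ C\,\lambda^{K/2-1}\sqrt{d/T}.$$

*(b) For $0<\alpha<1$ and $d\le T\le\lambda^{(1-\alpha)(K-2)}d$, the same supremum lies between $c\alpha K\log\lambda$ and $K\log\lambda$. The upper bound holds for every policy.*

*(c) Let $G$ be connected with circumference $\ell\ge4$. For all large $T$,*
$$cH_\ell\sqrt{d/T}\le\sup_{G(\rho)=G}\mathfrak R_T(\Pi,\rho)\le C(K-\ell+1)^3H_\ell\sqrt{d\log K/T}.$$

*(d) In the setting of Theorem 2, and for all large $T$, $\mathfrak R_T(\Pi_d,\rho)$ lies between $c_K\delta^{-k/2}\sqrt{d/T}$ and $C_K\delta^{-k/2}\sqrt{d/T}$. The upper bound holds whichever $k$ pairs are missing.*

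## 5 An Illustration for Language Model Evaluation

Take one context and $K=52$, the number of models in the LMArena data described by RRY. Put equal weights on the cycle of Step 1, with $i=j=25$. On each rung, let the arm with the smaller index win with probability $0.9$. On the other two edges, set
$$m^{b_0a_{25}}=0.9-\frac1{1+2^{25}},\qquad m^{a_0b_{25}}=0.9-\frac1{1+2^{75}}.$$
By (2) with $f_e/\rho_e=0.1$, the projection is (5) with $\gamma=\log4$ and $\Delta=25\log2\approx17.3$. Exchanging the two displayed probabilities changes $\Delta$ to $-\Delta$.

On the cycle, both instances are within $3\times10^{-8}$ of a transitive judge who prefers the better model 90% of the time. The KL divergence per comparison is below $10^{-14}$. By Lemma 2, every algorithm with $T\le5\times10^{13}$ has expected regret above 4 on one of them.

## 6 Concluding Discussions

The exponential cost comes from the choice of divergence. Suppose we instead define the target by minimizing the exponential ranking loss of Freund et al. (2003),
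$$\sum_{a<b}\rho^{ab}\big(m^{ab}\mathrm e^{-s/2}+m^{ba}\mathrm e^{s/2}\big),\qquad s=\theta^a-\theta^b .$$
Each summand is minimized at the true log-odds, so the target is unchanged under a correct BTL model. Its derivative in $m_e$ is $\rho_e(\mathrm e^{s/2}+\mathrm e^{-s/2})$ times the unit-current voltage for the conductances $\rho_e(m^{ab}\mathrm e^{-s/2}+m^{ba}\mathrm e^{s/2})/2$. Foster's identity gives $\sum_e\operatorname{osc}J_e\le2K/\delta$ for all weights. With $d$ contexts and unrestricted policies, plugging in the pilot therefore has regret at most $2K^3\delta^{-1}\sqrt{d/T}$ for this target.

Three gaps remain. We have not determined the exact order between the ranges of $T$ in Corollary 1(a) and (b), the polynomial factor in (c), or the dependence on $K$ in (d).

## Appendix A. Proofs and Technical Details

### A.1 Cuts of the Residual Circulation

Fix $\rho$ and $m\in\mathcal M$, and orient every edge so that $r_e\ge0$. Since $\sigma(s_e)\ge\delta+r_e$ and $q_e=\sigma(s_e)\sigma(-s_e)$,
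$$s_e\ge-\beta,\qquad \mathrm e^{s_e}\ge r_e,\qquad q_e\ge r_e\,\sigma(-s_e).\tag{7}$$
Consecutive sorted scores differ by at most $\beta$, as in RRY's Lemma 1. Otherwise every edge across the gap would carry positive flow upward. In particular, $\operatorname{osc}\theta\le(K-1)\beta$.

By repeatedly removing a cycle, we can decompose the circulation into at most $K^2/2$ simple directed cycles $Z$ with flows $F_Z>0$. Thus $\rho_er_e=\sum_{Z\ni e}F_Z$.

For a nonempty proper subset $A\subset[K]$, with edge boundary $\partial A$, define
$$N(A)=\sum_{e\in\partial A}\rho_e\sqrt{v_e},\qquad W(A)=\sum_{e\in\partial A}\rho_eq_e .$$
We call $N(A)/W(A)$ the *ratio* of the cut $A$.

Call an edge *steep* if $v_e>2q_e$. An edge that is not steep satisfies $\sqrt{v_e}\le2q_e/\sqrt\nu\le3\sqrt\lambda\,q_e$. A steep edge satisfies
$$s_e>0,\qquad r_e>v_e/2\ge\nu/2.\tag{8}$$
Indeed, $s_e\le0$ would give $m^{ba}\le\sigma(s_e)\le1/2$ and hence $v_e\le q_e$. Also $r_e\ge v_e-q_e$, because $p\mapsto p(1-p)$ is 1-Lipschitz.

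**Lemma 3.** *Suppose $4\le\ell\le K$ and no cycle is longer than $\ell$. Put $H=H_\ell$ and $\tau=20K^2\lambda^{1/2+\ell/4}$.*

*(i) Every cut has ratio at most $8H$.*

*(ii) Suppose $h\ge\tau$ and some cut has ratio at least $h$. Then all such cuts are unions of cells of a single partition of $[K]$ into at most $K-2\log(h/16)/\beta$ cells.*

*Proof.* Fix $A$. For each cycle $Z$ that crosses it, let
$$N_Z=\sum_{e\in Z\cap\partial A,\ e\text{ steep}}\sqrt{2/r_e},\qquad W_Z=\sum_{e\in Z\cap\partial A}q_e/r_e .$$
Steep edges have $\sqrt{v_e}\le r_e\sqrt{2/r_e}$, so
$$N(A)\le3\sqrt\lambda\,W(A)+\sum_ZF_ZN_Z,\qquad W(A)\ge\sum_ZF_ZW_Z.\tag{9}$$

Let $Z$ cross the cut $p$ times, where $p\ge2$ is even, and let $s_*$ be the smallest rise of a crossing edge. By (7) and (8),
$$N_Z\le2.5\,p\sqrt\lambda,\qquad W_Z\ge\tfrac12\mathrm e^{-\max(s_*,0)}.$$
The rises around $Z$ sum to zero, so $ps_*\le(\ell-p)\beta$. There are three cases.

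1. If $p\ge4$, then $N_Z/W_Z\le5p\lambda^{1/2+(\ell-p)/4}$. This is at most $\tau/4$. It is also at most $5p\lambda^{(3-p)/2}H\le7H$.

2. If $p=2$ and $s_*\le0$, then $N_Z/W_Z\le10\sqrt\lambda\le\min(\tau/4,7H)$.

3. Suppose $p=2$ and $s_*>0$, with crossing edges $e,e'$. Let $D_Z\le\ell-2$ count the edges of $Z$ with nonpositive rise. Then $s_e+s_{e'}\le D_Z\beta$. Using $q_e\ge\mathrm e^{-s_e}/4$ for one edge and (7) for the other,
$$W_Z\ge\frac{\mathrm e^{-s_e}}{4r_e}+\frac{\mathrm e^{-s_{e'}}}2\ge\frac12\sqrt{\frac2{r_e}}\;\lambda^{-D_Z/2}.$$
The same holds with $e$ and $e'$ exchanged. Hence $N_Z/W_Z\le4\lambda^{D_Z/2}\le4H$.

Since $3\sqrt\lambda\le H$, part (i) follows from (9).

For (ii), choose $A$ to maximize $N(A)$ among the cuts of ratio at least $h$. In (9), the term $3\sqrt\lambda W(A)$ is at most $N(A)/4$. So is the total contribution of the cycles with $N_Z\le hW_Z/4$. Therefore some cycle satisfies
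$$N_Z>hW_Z/4,\qquad F_ZN_Z\ge N(A)/K^2.$$
It must be in case 3. Thus $D_Z>2\log(h/16)/\beta$ and $F_Z\ge N(A)/(5K^2\sqrt\lambda)$.

By (7), each of its $D_Z$ edges with nonpositive rise has conductance at least $F_Z/2>N(A)/h$. Any cut $A'$ of ratio at least $h$ has $W(A')\le N(A')/h\le N(A)/h$, so none of these edges crosses $A'$. The edges form a proper subset of a cycle, hence a forest. Its $K-D_Z$ components on $[K]$ are the required cells. ∎

### A.2 Proof of Lemma 1

Decompose each voltage into its upper level sets:
$$\phi_e=\text{constant}+\sum_{A\in\mathcal C_e}g_{e,A}\mathbf 1_A .$$
Here $\mathcal C_e$ is a chain of cuts, each separating the endpoints of $e$, and the $g_{e,A}>0$ are the gaps between consecutive voltage values. A total current of one leaves each $A$, and every edge of $\partial A$ has a voltage drop of at least $g_{e,A}$. Hence $g_{e,A}\le1/W(A)$.

Let $\mathcal B$ be a family of cuts of ratio at most $h'$, all of which are unions of cells of one partition into $n$ cells. We claim that
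$$\sum_e\rho_e\sqrt{v_e}\sum_{A\in\mathcal C_e\cap\mathcal B}g_{e,A}\le n^3h'.\tag{10}$$
Only edges whose endpoints are separated by a member of $\mathcal B$ contribute. Fix two cells, and let $A^*$ minimize $W$ among the members of $\mathcal B$ that separate them. A chain contains fewer than $n$ members of $\mathcal B$. So the edges between these two cells contribute at most $nN(A^*)/W(A^*)\le nh'$. Summing over pairs of cells proves (10).

**Part (a).** Let $h_i=16H2^{-i}$. For each $i\ge1$ with $h_i\ge\tau$, let $\mathcal B_i$ consist of the cuts with ratio in $[h_i,2h_i)$. Since $\beta>2\log2$, Lemma 3 provides a partition for $\mathcal B_i$ with $n_i\le K-\ell+2+i$ cells. Let $\mathcal B_0$ contain the remaining cuts, with $n_0=K$. Their ratios are at most $\min(2\tau,8H)$.

Write $S_i$ for the left side of (10) with $\mathcal B=\mathcal B_i$. Then $S=\sum_iS_i$, and
$$S_0\le K^3\min(2\tau,8H),\qquad S_i\le32(K-\ell+2+i)^32^{-i}H\quad(i\ge1).$$
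The terms with $i\ge1$ sum to at most $C(K-\ell+1)^3H$. The same bound for $S_0$ is immediate if $K\ge2\ell$ or $\ell\le8$. Otherwise it follows from $K^3\tau/H\le20(2\ell)^59^{3/2-\ell/4}\le C$.

When $\ell=K$, the same estimates give $n_i\le i+2$ for $i\ge1$ and $K^2S_0\le CH_K$. We record the consequence
$$\sum_{i\ge0}n_i\sqrt{S_i}\le C\sqrt{H_K}.\tag{11}$$

**Part (b).** Scale the positive weights to one and fix a cut $A$. If $\partial A$ has no steep edge, its ratio is at most $3\sqrt\lambda$. Otherwise let $r$ be the largest residual of a steep edge in $\partial A$. The steep edges contribute at most $(K^2/4)\sqrt{2r}$ to $N(A)$.

Some cycle $Z$ through that edge has $F_Z\ge2r/K^2=:\mathrm e^{-g}$. By (7), every rise on $Z$ is at least $-g$. Let $s_*=\min_{e\in\partial A}|s_e|$. We claim that
$$s_*\le(k+1)g/2.\tag{12}$$
We may assume $s_*>g$, so that each crossing edge of $Z$ rises by at least $s_*$. The crossing edges divide $Z$ into arcs that lie alternately inside and outside $A$. Let $I$ be the arc whose first vertex has the highest score, and let $I'$ be the next arc. Then
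$$\theta(\text{first of }I)-\theta(\text{last of }I')\ge s_*,\qquad \theta(\text{last of }I)-\theta(\text{first of }I')\le-s_* .$$
Pass from the first of these pairs to the second by moving forward along $I$ and then backward along $I'$. The pairs visited are distinct and all cross the cut. Their score difference decreases by at most $g$ per step. Any pair with difference in $(-s_*,s_*)$ must be missing, so there are at most $k$ such pairs. Thus $2s_*\le(k+1)g$, proving (12).

It follows that $W(A)\ge\mathrm e^{-s_*}/4\ge\frac14(2r/K^2)^{(k+1)/2}$. By (8), the ratio of $A$ is at most
$$3\sqrt\lambda+K^{k+3}(2r)^{-k/2}\le2K^{k+3}(2\lambda)^{k/2}.$$
Now apply (10) to the family of all cuts, with $n=K$.

**Part (c).** The path through the arms in sorted order has conductances at least $\eta\sigma'(\beta)=\eta\nu$. Hence $\Omega_e\le(K-1)/(\eta\nu)$ for every $e$, while $\sum_e\rho_e\sqrt{v_e}\le1/2$. ∎

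### A.3 Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Consider two instances that differ in one block. By the chain rule, the laws of the histories have KL divergence at most $(T/d)\cdot d/(2T)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two expected losses in that block therefore sum to at least $D/2$. Average over the blocks and the $2^d$ instances. ∎

*Proof of Theorem 1.* Use the cycle and scores (5), with $|\Delta|\le j\gamma/2$. We have
$$\mathrm e^\gamma=\lambda\,\frac{1-1/(\ell\lambda)}{1+1/\ell}\ge\lambda\mathrm e^{-2/\ell}\ge4 .$$
In particular, $\mathrm e^{-n\gamma}\le3\lambda^{-n}$ for $n\le\ell/2$.

**The weights.** Give every rung weight $\ell/\delta$ and the edge $b_j\to a_0$ weight 1. Give $a_i\to b_0$ weight $1/\mu$, where $\mu=1/2$ for even $\ell$ and $\mu=3\delta$ for odd $\ell$.

Attach the other arms to the cycle by a forest with unit weights, and give each such arm the score of its root. The cycle and forest form the *base graph*. We also allow any set of *extra* edges, each of weight $\eta'\le1/(3K^2)$, and take $\eta'=0$ if there are none.

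**The circulation.** Send the flow
$$F(\Delta)=\sigma(j\gamma+\Delta)-1/4\in[5/12,\,3/4]$$
around the cycle. On each extra edge send $\eta'(\sigma(s_e)-1/2)$, and return it along a fixed simple path of the base graph. These returns add at most $K^2\eta'/4\le1/12$ in absolute value to any base edge. Thus $f_e\in[1/3,5/6]$ on the cycle.

Define $m_\Delta$ by (2), with value $1/2$ on pairs of weight zero. The following table shows that $m_\Delta\in\mathcal M$.

| Edge | Win probability of one endpoint | Range |
|---|---|---|
| rung | $\delta(1+1/\ell)-\delta f_e/\ell$ | $[\delta,2\delta]$ |
| $a_i\to b_0$ | $\sigma(\Delta-i\gamma)+\mu f_e$ | $[\mu/3,\,3/4]$ |
| $b_j\to a_0$ | $1/4+F(\Delta)-f_e$ | $[1/6,\,1/3]$ |
| forest | $1/2-f_e$ | $[5/12,\,7/12]$ |
| extra | $1/2$ | $\{1/2\}$ |

**The divergence.** Let $\Delta>0$ and compare $m_\Delta$ with $m_{-\Delta}$. Every rise is 1-Lipschitz in $\Delta$, so the returned flow on any base edge changes by at most $K^2\eta'\Delta$. Since $\sigma'(s)\le\mathrm e^{-|s|}$, its total flow changes by at most
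$$\zeta=2\mathrm e^{-j\gamma}\sinh\Delta+K^2\eta'\Delta .$$
From the table, the KL divergence of one comparison is at most

- $C\delta\zeta^2$ on a rung;
- $C(\mu^{-1}\mathrm e^{-2i\gamma}\sinh^2\Delta+\mu\zeta^2)$ on $a_i\to b_0$;
- $C(K^2\eta'\Delta)^2$ on every other pair.

For even $\ell$, $\lambda^{-2i}=\lambda^{-2j}=H_\ell^{-2}$. For odd $\ell$, $\lambda^{1-2i}=\lambda^{-1-2j}=H_\ell^{-2}$. In both cases, every comparison has divergence at most
$$C\sinh^2\Delta/\tilde H^2,\qquad \tilde H=\min\{H_\ell,\ 1/(K^2\eta')\}.$$

**The regret.** Arm $a_0$ is best under $\theta_\Delta$ and arm $b_0$ is best under $\theta_{-\Delta}$, each with score $\Delta/2$. Every arm $z$ has $\theta_\Delta(z)+\theta_{-\Delta}(z)\le0$, so its two gaps to the best score sum to at least $\Delta$.

Let $P_X$ be uniform on a shattered set of $d$ contexts. At each of them, label the arms so that $a_0$ and $b_0$ are the two designated arms. For every choice of signs, $\Pi$ then contains a pointwise optimal policy. For a small enough $c\le1$, Lemma 2 applies with
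$$D=\Delta=\min\Big\{j\gamma/2,\ \operatorname{arsinh}\big(c\tilde H\sqrt{d/T}\big)\Big\}.$$
We have $\operatorname{arsinh}(cy)\ge c\log(1+y)$ and $j\gamma\ge\ell\beta/10\ge\frac15\log(1+H_\ell)$. Since $T\ge d$, this proves (4) with $\tilde H$ in place of $H_\ell$.

For (a), use no extra edges. For (b), build the base graph from a longest cycle of the prescribed graph, and make all its remaining edges extra, with $\eta'=1/(3K^2H_\ell)$. For (c), make all remaining pairs extra, with $\eta'=K^2\eta/\delta$. The total weight is then at most $K^2/\delta$, so every normalized weight is at least $\eta$. ∎

### A.4 Proof of Theorem 2

Name the arms $u,z_0,\dots,z_{K-2}$, so that the missing pairs are $\{u,z_n\}$ for $1\le n\le k$. Scale the other weights to one. Define $\gamma$ by $\sigma(-\gamma)=K^2\delta$, so that $\gamma>1$ and $\mathrm e^{-\gamma}\le2K^2\delta$. For $|\Delta|\le1$, set
$$\theta_\Delta(z_n)=-n\gamma,\qquad\theta_\Delta(u)=\Delta-(k+1)\gamma/2 .$$
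Send flow $\delta$ around each of the following cycles, of which there are fewer than $K^2/2$:
$$z_n\to z_{n+1}\to\dots\to z_{n'}\to z_n\quad(n'\ge n+2),$$
$$z_0\to z_1\to\dots\to z_n\to u\to z_0\quad(n>k).$$
Define $m_\Delta$ by (2), with value $1/2$ on the missing pairs. On an edge $z_n\to z_{n+1}$, the lower arm wins with probability $K^2\delta-f_e\in[\delta,1/4]$. Every other edge is traversed upward with $f_e\in[\delta,K\delta]$. Its lower arm wins with probability $\sigma(-s_e)+f_e\in[\delta,9/16]$. Hence $m_\Delta\in\mathcal M$.

Only the edges at $u$ depend on $\Delta$, and their rises are at least $(k+1)\gamma/2-1$. Each comparison therefore has divergence at most
$$C\Delta^2\mathrm e^{-(k+1)\gamma}/\nu\le C_K\Delta^2\delta^k$$
between $m_\Delta$ and $m_{-\Delta}$.

Let $P_X$ be uniform on $[d]\times\{0,1\}$. Let $\Pi_d$ consist of the policies with values in $\{u,z_0\}$ that ignore the second coordinate. At $(n,1)$ use $m_{\pm\Delta}$. At $(n,0)$ use the transpose of $m_0$, whose projection is $-\theta_0$.

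Averaged over block $n$, the advantage of $u$ over $z_0$ is $\pm\Delta/2$. Apply Lemma 2 with $\Delta=c_K\delta^{-k/2}\sqrt{d/T}\le1$ and $D=\Delta/2$. ∎

### A.5 Proof of Theorem 3

Condition on the first batch. Put $\bar Q=\mathbb E\hat Q$ and $b(x)=\mathbb E[\hat\Gamma\mid X=x]-\theta(m(x))$. Since $\hat\pi$ maximizes $\hat Q$,
$$R(\hat\pi)\le2\sup_{\pi\in\Pi}|\hat Q(\pi)-\bar Q(\pi)|+\mathbb E_X\operatorname{osc}b(X).\tag{13}$$

**Bias.** The vector $-b(x)$ is the remainder in the first-order Taylor expansion of $\theta$ along the segment from $\hat m(x)$ to $m(x)$. On this segment, $\operatorname{osc}\dot\theta\le B\varepsilon(x)/\sqrt\nu$. Differentiating (1) twice gives
$$\ddot\theta=-\sum_{e=\{a,b\}}\rho_e\,\sigma''(\theta^a-\theta^b)\,(\dot\theta^a-\dot\theta^b)^2\,\phi_e .$$
As $|\sigma''|\le\sigma'$, (3) yields $\operatorname{osc}\ddot\theta\le(K-1)(\operatorname{osc}\dot\theta)^2$. Thus $\operatorname{osc}b(x)\le K\lambda B^2\varepsilon(x)^2$.

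**Envelope.** Write $m_e=(1+\sin\varphi_e)/2$ with $|\varphi_e|\le\pi/2$, so that $dm_e=\sqrt{v_e}\,d\varphi_e$. Integrating from $\varphi=0$ gives $\operatorname{osc}\theta\le2B$ on $\mathcal M$. Hence
$$|\hat\Gamma^a|\le M:=2B+B|Y-\hat m_e|/\sqrt{\hat v_e}.$$
Moreover,
$$\mathbb E[(Y-\hat m_e)^2\mid X,e]=\hat v_e+(m_e-\hat m_e)(1-2\hat m_e)\le\hat v_e\{1+2\lambda\varepsilon(X)\}.\tag{14}$$
So $\mathbb EM^2\le CB^2\{1+\lambda\mathbb E_X\varepsilon(X)\}$.

**Fluctuation.** We use Theorem 2.14.1 of van der Vaart and Wellner (1996). For a class $\mathcal F$ with envelope $M$, it bounds the expected supremum of the centered mean of $T'$ i.i.d. observations by
$$C\sqrt{\mathbb EM^2/T'}\ \sup_{P'}\int_0^1\sqrt{1+\log N\big(u\|M\|_{P',2},\mathcal F,L_2(P')\big)}\,du ,$$
where $N$ denotes the covering number and $P'$ ranges over finitely supported distributions.

In our case $|\hat\Gamma^{\pi(X)}-\hat\Gamma^{\pi'(X)}|\le M\mathbf 1\{\pi(X)\ne\pi'(X)\}$. Reweighting $P'$ by $M^2$ shows that the covering number is at most $N_H(u^2,\Pi)$. The integral is therefore at most $1+\kappa(\Pi)$. Substituting in (13) and averaging over the first batch proves (6).

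**Finite context sets.** The supremum in (13) is at most
$$\sum_x\operatorname{osc}\Big(\frac1{T'}\sum_t\mathbf 1\{X_t=x\}\hat\Gamma_t-\mathbb E[\mathbf 1\{X=x\}\hat\Gamma]\Big).$$
Fix $x$ and apply Appendix A.2 at $\hat m(x)$ with $\ell=K$. Up to a constant vector, $\hat J_e=\sum_iJ_e^{(i)}$, where
$$J_e^{(i)}=\rho_e\sum_{A\in\mathcal C_e\cap\mathcal B_i}g_{e,A}\mathbf 1_A .$$
Let $\xi_i=(Y-\hat m_e)J_e^{(i)}/w_e$. Since $\operatorname{osc}J_e^{(i)}\le\operatorname{osc}\hat J_e$, (14) gives
$$\mathbb E[(\operatorname{osc}\xi_i)^2\mid X=x]\le\{1+2\lambda\varepsilon(x)\}\,\hat S\hat S_i .$$
The vector $\xi_i$ is constant on $n_i$ cells that do not depend on the sampled edge. The oscillation of such a vector is at most the sum of its absolute differences from one fixed cell. Bounding each centered difference by its standard deviation, the term for $x$ has expectation at most
$$\sqrt{\frac{P_X(x)\{1+2\lambda\varepsilon(x)\}}{T'}}\Big(\operatorname{osc}\hat\theta+\sqrt{\hat S}\sum_in_i\sqrt{\hat S_i}\Big).$$
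The last factor is at most $CH_K$, by Lemma 1(a) and (11). Cauchy–Schwarz over $x$ gives the stated refinement.

**The pilot.** Use the estimate $1/2$ for any context and pair without observations. With $n$ observations, the clipped frequency has mean squared error at most $1/(2(n+1))$. Also $\mathbb E(n+1)^{-1}\le1/((T_1+1)p)$ when $n\sim\mathrm{Bin}(T_1,p)$. Take $T_1=\lfloor T/2\rfloor$ and $p=P_X(x)/\binom K2$. Summing over pairs and averaging over $x$ gives $\varepsilon^2\le K^4|\chi|/T$. ∎

### A.6 Proof of Corollary 1

All lower bounds follow from Theorems 1 and 2, using $\log(1+y)\ge y/2$ for $0\le y\le1$.

In (a), the condition on $T$ gives $\lambda\varepsilon\le1$ and $K^5\lambda H_K\sqrt{d/T}\le1$. Both terms in the finite-context form of (6) are then at most $CH_K\sqrt{d/T}$.

In (b), the upper bound is $\operatorname{osc}\theta\le(K-1)\beta$.

For (c) and (d), combine (6) with Lemma 1(a) and (b), respectively, using $\kappa(\Pi)\le\sqrt{\log|\Pi|}$ and $\varepsilon^2\le K^4|\chi|/T$. ∎
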